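\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\Rb}{\bar{\mathbb{R}}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\fP}{\mathfrak{P}(\Omega)}
\newcommand{\Sig}{\boldsymbol{\Sigma}^1_2}
\newcommand{\Del}{\boldsymbol{\Delta}^1_2}
\newcommand{\ind}{\mathbf{1}}

\title{On Dynamic Programming under a Continuum of\\ Expectation Constraints of Baire Class One}
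\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the dynamic programming principle (DPP) for non-Markovian control of continuous processes under a continuum of expectation constraints, such as one at each time. The model is assumed to have an analytic graph and to be stable under conditioning and pasting, the reward is upper semi-analytic, and the expectations involved are assumed to exist. We show that the DPP with a scalar constraint level stated by Chow, Yu and Zhou can fail under its hypotheses, and we prove a DPP in which the level is a curve. It holds for Borel costs whose expectations are of Baire class one in a $\sigma$-compact index, in particular for bounded Borel costs with paths of that class. In models dominated by a Borel kernel it holds for all Borel costs that are bounded below. The Baire class is optimal in the following sense. If a bounded Borel function $g$ is not of class one, then the DPP for the costs $g(B_s)$, over all models, compact sets of dates and bounded Borel rewards and level curves, is equivalent to the universal measurability of all $\Sig$ sets, a statement independent of ZFC.
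\end{abstract}

\section{Introduction}\label{sec-int}

A stochastic control problem is usually solved by cutting it at an intermediate time. The dynamic programming principle (DPP) justifies this step, and both the Hamilton--Jacobi--Bellman equation and backward numerical schemes rest on it. When the data are merely measurable, the standard proof identifies controls with laws on the path space and combines conditioning, measurable selection and pasting; see \cite{BS,ET,NvH}.

Constraints in expectation do not fit this scheme directly, because a constraint that holds on average may be violated conditionally. The remedy, introduced in \cite{BEI,BET} and developed in \cite{BN}, is to make the remaining constraint level an additional state. On this basis Bayraktar and Yao \cite{BY1,BY2} proved a measurable DPP for non-Markovian stopping and control under countably many inequality and equality constraints. See also \cite{PTZ} for duality and \cite{BGMP} for recent work on the associated equation. A prescribed distribution can be handled with measure-valued martingales \cite{CK,Kal}. For Markovian dynamics with regular coefficients, constraints at every time have been treated as state constraints in the Wasserstein space \cite{Dau,GPW}.

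The work closest to ours is that of Chow, Yu and Zhou \cite{CYZ}. They maximize $E^P[\xi]$ subject to $E^P[\eta_s]\le \ell$ for all $s\in[t,T]$, where $\eta$ has lower semi-continuous paths and the laws satisfy the Blumenthal zero-one law and the martingale representation property. Their Theorem 2.1 asserts that the value function $v$ satisfies
\begin{equation}\label{scalar}
v(t,\bar\omega,\ell)=\sup_{P}\sup_{N}E^P[v(\tau,\cdot,N_\tau)]=\sup_{P}\inf_{N}E^P[v(\tau,\cdot,N_\tau)].
\end{equation}
Here $P$ runs over the admissible laws and $N$ over the scalar $P$-supermartingales with $N_t\le\ell$ and $N\ge\eta$. However, such an $N$ exists only if the constraint also holds at stopping times. In Example \ref{ex:false} all their hypotheses are satisfied and the three terms of \eqref{scalar} equal $64$, $1$ and $+\infty$.

We keep the form of \eqref{scalar}, but replace the scalar level by a curve with one coordinate for each constraint. Under the usual conditions on the model (Assumption \ref{ass:model}), and for an upper semi-analytic reward and well-defined expectations (Assumption \ref{ass:exp}), we obtain the following results.
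\begin{itemize}
\item[(i)] The DPP holds for Borel costs whose expectations are of Baire class one on a $\sigma$-compact index set. If the model is dominated by a Borel kernel, it holds for all Borel costs that are bounded below. Neither the zero-one law nor martingale representation is needed (Theorem \ref{thm:main}).
\item[(ii)] For a bounded Borel function $g$, the DPP for the costs $g(B_s)$ holds for all models, compact sets of dates and bounded Borel data if and only if $g$ is of Baire class one or all $\Sig$ sets are universally measurable (Theorem \ref{thm:sharp}).
\item[(iii)] For adapted costs as in (i) and $v<\infty$, the scalar formula \eqref{scalar} holds exactly when every admissible law admits a dominating strong supermartingale (Proposition \ref{prop:scalar}).
\end{itemize}

A lower semi-continuous cost that is bounded below can be tested against a constant level at rational times. The constraints in (i) admit no such reduction in general. Even a constraint with an open target need not be equivalent to any countable family of Borel expectation constraints (Proposition \ref{prop:uncountable}), so it lies outside the setting of \cite{BY1,BY2}. The difficulty is that a quantifier over uncountably many constraints produces a coanalytic set of laws, to which the usual selection theorem does not apply. We remove this quantifier by a theorem of Saint Raymond \cite{SR}, and (ii) shows that it cannot be removed in general.

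The conditioning and pasting steps of our proof are those of \cite{ET,NvH,CYZ,BY2}. Additional set-theoretic axioms have been used as sufficient conditions for dynamic programming in \cite{Yu,CF}, and our use of Kond\^o's theorem is the same as in \cite{Yu}. The new part of (ii) is that the axiom is necessary, for each single $g$ outside the first Baire class.

Sect.~\ref{sec-main} contains the framework and the two main theorems. Sect.~\ref{sec-cont} compares them with the scalar and the countable formulations. Sect.~\ref{sec-app} treats trading constraints, and Sect.~\ref{sec-conc} concludes.

\section{General Framework}\label{sec-main}
\subsection{Notations and Preliminaries}

Let $\Omega=\{\omega\in C([0,T];\R^d):\omega_0=0\}$, with canonical process $B$, raw filtration $(\cF_t)$ and Wiener measure $P_0$. Let $\fP$ be the Polish space of probability measures on $\Omega$, and $\cT^t$ the set of stopping times with values in $[t,T]$. We write $\Omega^\omega_t$ for the set of paths equal to $\omega$ on $[0,t]$. An expectation $E^P[\zeta]$ \emph{exists} if $E^P[\zeta^+]$ or $E^P[\zeta^-]$ is finite; otherwise we set it equal to $-\infty$. Also $\sup\emptyset=-\infty$ and $\inf\emptyset=+\infty$.

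For a stopping time $\tau$, let $\omega_{\wedge\tau}$ be the path $\omega$ stopped at $\tau(\omega)$. By Galmarino's test, a Borel map on $\Omega$ is $\cF_\tau$-measurable if and only if it depends on $\omega$ only through $\omega_{\wedge\tau}$. Passing to the law of the stopped path under $P$ gives two consequences. If $\varphi$ is universally measurable with values in a Borel space, then $\omega\mapsto\varphi(\omega_{\wedge\tau})$ is $P$-a.s.\ equal to an $\cF_\tau$-measurable map, which we call an \emph{$\cF_\tau$-version} of $\varphi$. Moreover, a property of $\omega_{\wedge\tau}$ that holds $P$-a.s.\ holds on a set in $\cF_\tau$ of probability one.

Let $(P^\omega_\tau)$ be a regular conditional distribution of $P$ given $\cF_\tau$. For an $\cF_\tau$-measurable kernel $(Q^\omega)$ with $Q^\omega(\Omega^\omega_{\tau(\omega)})=1$ for $P$-a.e.\ $\omega$, put $P\otimes_\tau Q=\int Q^\omega\,P(d\omega)$. If $\zeta$ is universally measurable, then
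\begin{equation}\label{tower}
E^{P\otimes_\tau Q}[\zeta]=E^P\big[E^{Q^{\cdot}}[\zeta]\big]
\end{equation}
whenever the left side exists, and in that case the right side exists too.

A function $f$ from a metrizable space to $\Rb$ is of \emph{Baire class one} if $\{f>a\}$ and $\{f<a\}$ are $F_\sigma$ sets for all $a\in\R$. This class contains the semi-continuous functions of both kinds and all pointwise limits of sequences of continuous functions.

A set is $\Sig$ if it is a projection of a coanalytic set, and $\Del$ if both it and its complement are $\Sig$. The class $\Sig$ contains the analytic and the coanalytic sets, and is closed under countable unions, countable intersections and projections. We shall refer to the statement
\begin{center}
(UM)\qquad every $\Sig$ subset of a Polish space is universally measurable.
\end{center}
It follows from Martin's axiom together with the negation of the continuum hypothesis \cite{MS}. Under the axiom of constructibility it fails, and there is even a non-measurable $\Del$ set \cite[Ch.~25]{Jech}. Thus (UM) is independent of ZFC, if ZFC is consistent. We never assume it unless we say so.

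We use the following classical facts, in which $X$ and $Y$ are Polish spaces.
\begin{itemize}
\item[(F1)] If $\zeta$ is upper semi-analytic, so is $Q\mapsto E^Q[\zeta]$. If $\zeta:X\times\Omega\to\Rb$ is Borel, so is $(x,Q)\mapsto E^Q[\zeta(x,\cdot)]$. See \cite[Ch.~7]{BS}.
\item[(F2)] If $D\subseteq X\times Y$ is analytic, then its projection on $X$ is universally measurable and carries a universally measurable map whose graph lies in $D$ (Jankov--von Neumann, \cite[Prop.~7.49]{BS}). Under (UM) the same holds for $\Sig$ sets $D$. Indeed, Kond\^o's theorem \cite[Cor.~38.7]{Kec} gives a selector with a $\Sig$ graph, and its preimages of Borel sets are $\Sig$.
\item[(F3)] Let $A_1,A_2\subseteq X\times Y$ be analytic. Suppose that each section $(A_1)_x$ lies in a $\sigma$-compact set disjoint from $(A_2)_x$. Then there are Borel sets $K_n\subseteq X\times Y$ with compact sections whose union contains $A_1$ and is disjoint from $A_2$ (Saint Raymond \cite{SR}; see also \cite[Sect.~35]{Kec}). A Borel set with compact sections has a Borel projection on $X$ \cite[Thm.~28.8]{Kec}.
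\item[(F4)] Let $A_1,A_2\subseteq X$ be disjoint Borel sets such that no $F_\sigma$ set contains $A_1$ and misses $A_2$. Then there is a Cantor set $C\subseteq A_1\cup A_2$ in which $C\cap A_2$ is countable and dense (Kechris--Louveau--Woodin, \cite[Thm.~21.22]{Kec}).
\item[(F5)] If $C_0$ is a countable dense subset of a Cantor set $C$, then every $F_\sigma$ subset of any Cantor set has the form $\phi^{-1}(C_0)$ with $\phi$ continuous and $C$-valued (Wadge, \cite[Thm.~22.10]{Kec}, since $C_0$ is $F_\sigma$ and not $G_\delta$).
\end{itemize}

\subsection{Problem Formulation and Main Results}

A \emph{model} is a family of non-empty sets $\cP(t,\omega)\subseteq\fP$ that depend only on $(t,\omega_{\wedge t})$ and whose elements are concentrated on $\Omega^\omega_t$. We write $\cP(\tau,\omega)=\cP(\tau(\omega),\omega)$, and $\cP_*$ for the union of all the sets $\cP(t,\omega)$. The following standard conditions are Assumption 2.2 of \cite{CYZ}; see also \cite{ET,NvH}.

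\begin{assumption}\label{ass:model}
The graph $\{(t,\omega,Q):Q\in\cP(t,\omega)\}$ is analytic. Moreover, for all $(t,\bar\omega)$, $P\in\cP(t,\bar\omega)$ and $\tau\in\cT^t$:
\begin{itemize}
\item[\rm(i)] $P^\omega_\tau\in\cP(\tau,\omega)$ for $P$-a.e.\ $\omega$;
\item[\rm(ii)] if $(Q^\omega)$ is an $\cF_\tau$-measurable kernel with $Q^\omega\in\cP(\tau,\omega)$ for $P$-a.e.\ $\omega$, then $P\otimes_\tau Q\in\cP(t,\bar\omega)$.
\end{itemize}
\end{assumption}

Fix a reward $\xi:\Omega\to\Rb$, a non-empty Borel space $I$, and costs $\eta_i:\Omega\to\Rb$ for $i\in I$. The main example is $I=[0,T]$. We say that $\eta$ is Borel if it is jointly Borel in $(i,\omega)$.

\begin{assumption}\label{ass:exp}
The reward $\xi$ is upper semi-analytic and each $\eta_i$ is universally measurable. The expectations $E^Q[\xi]$ and $E^Q[\eta_i]$ exist for all $Q\in\cP_*$ and $i\in I$.
\end{assumption}

The \emph{cost curve} of a law $Q$ is $c^Q(i)=E^Q[\eta_i]$. For an arbitrary \emph{level curve} $m:I\to\Rb$, set
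\[
\cP(t,\omega,m)=\{P\in\cP(t,\omega):c^P\le m\text{ on }I\},\qquad
V(t,\omega,m)=\sup_{P\in\cP(t,\omega,m)}E^P[\xi].
\]

\begin{assumption}\label{ass:cases}
One of the following cases holds.
\begin{itemize}
\item[\rm(A)] $I$ is $\sigma$-compact, $\eta$ is Borel, and $c^Q$ is of Baire class one for each $Q\in\cP_*$.
\item[\rm(B)] $\eta$ is Borel and $(\eta_i^-)_{i\in I}$ is uniformly integrable under each $Q\in\cP_*$. There is a Borel map $(t,\omega)\mapsto R_{t,\omega}\in\fP$ such that $Q\ll R_{t,\omega}$ for all $Q\in\cP(t,\omega)$.
\item[\rm(C)] $I$ is countable and each $\eta_i$ is lower semi-analytic.
\item[\rm(D)] $\eta$ is Borel and {\rm(UM)} holds.
\end{itemize}
\end{assumption}

Cases (A) and (B) are the main ones, and Lemma \ref{lem:paths} gives a pathwise criterion for (A). Case (C) is the counterpart of \cite{BY1,BY2} in the present framework.

\begin{definition}\label{def:M}
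For $P\in\cP(t,\bar\omega,m)$ and $\tau\in\cT^t$, let $\cM^+_{\tau,m}(P)$ be the set of Borel maps $M:\Omega\times I\to\Rb$ such that $M(\omega,i)=M(\omega_{\wedge\tau},i)$ and
\begin{itemize}
\item[(i)] $E^P[M(\cdot,i)]$ exists and is at most $m(i)$, for every $i\in I$;
\item[(ii)] for $P$-a.e.\ $\omega$, the curve $M(\omega):=M(\omega,\cdot)$ satisfies $M(\omega)\ge c^{P^\omega_\tau}$ on all of $I$;
\item[(iii)] in case (A) only, $M(\omega)$ is of Baire class one for $P$-a.e.\ $\omega$.
\end{itemize}
We call its elements \emph{budgets}. The \emph{minimal budget} is $M^P_\tau(\omega):=c^{P^\omega_\tau}$.
\end{definition}

Since $M^P_\tau(\cdot,i)=E^P[\eta_i\,|\,\cF_\tau]$, the minimal budget is a family of martingales sampled at $\tau$ when the costs are integrable.

\begin{lemma}\label{lem:nonempty}
Under Assumptions \ref{ass:model}--\ref{ass:cases}, $M^P_\tau$ coincides outside a $P$-null set with an element of $\cM^+_{\tau,m}(P)$.
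\end{lemma}
\begin{proof}
If $\eta$ is Borel, then so is $M^P_\tau$ by (F1). In case (C), take $\cF_\tau$-versions of its countably many coordinates. Condition (i) follows from \eqref{tower}, (ii) is an equality, and (iii) holds because $P^\omega_\tau\in\cP_*$ for $P$-a.e.\ $\omega$.
\end{proof}

\begin{theorem}\label{thm:main}
Let Assumptions \ref{ass:model}--\ref{ass:cases} hold. Fix $(t,\bar\omega)$, $m:I\to\Rb$ and $\tau\in\cT^t$. For all $P\in\cP(t,\bar\omega,m)$ and $M\in\cM^+_{\tau,m}(P)$, the function $\omega\mapsto V(\tau(\omega),\omega,M(\omega))$ is measurable for the $P$-completion, and
\begin{equation}\label{sandwich}
E^P[\xi]\le E^P[V(\tau,\cdot,M)]\le V(t,\bar\omega,m).
\end{equation}
Consequently,
\begin{equation}\label{dpp}
\begin{split}
V(t,\bar\omega,m)&=\sup_{P\in\cP(t,\bar\omega,m)}\ \sup_{M\in\cM^+_{\tau,m}(P)}E^P[V(\tau,\cdot,M)]\\
&=\sup_{P\in\cP(t,\bar\omega,m)}\ \inf_{M\in\cM^+_{\tau,m}(P)}E^P[V(\tau,\cdot,M)],
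\end{split}
\end{equation}
and in particular
\begin{equation}\label{dppmin}
V(t,\bar\omega,m)=\sup_{P\in\cP(t,\bar\omega,m)}E^P[V(\tau,\cdot,M^P_\tau)].
\end{equation}
\end{theorem}

\begin{remark}
Existence of the expectations is not assumed in \cite{CYZ}, but it cannot simply be omitted, even without controls or constraints. For a one-dimensional Brownian motion, $\xi=(B_T-B_{T/2})/|B_{T/2}|$ has expectation $-\infty$ by convention, whereas its conditional expectation at $T/2$ is zero.
\end{remark}

The proof of Theorem \ref{thm:main} rests on two lemmas, in which its hypotheses are in force and $\tau$, $P$ and $M$ are fixed.

\begin{lemma}\label{lem:analytic}
There is $\Omega_0\in\cF_\tau$ with $P(\Omega_0)=1$ such that
\[
D:=\{(\omega,Q):\omega\in\Omega_0,\ Q\in\cP(\tau,\omega),\ c^Q\le M(\omega)\}
\]
is analytic in cases {\rm(A)--(C)}, and $\Sig$ in case {\rm(D)}.
\end{lemma}
\begin{proof}
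For any Borel set $\Omega_0$, the set $G=\{(\omega,Q):\omega\in\Omega_0,\ Q\in\cP(\tau,\omega)\}$ is analytic in $X=\Omega\times\fP$.

\emph{Case (A).} Choose $\Omega_0$ so that $M(\omega)$ is of Baire class one for all $\omega\in\Omega_0$. Embed $I$ in a compact metrizable space $Y$. By (F1), the set of violated constraints
\[
F=\{(\omega,Q,i)\in X\times I:\ c^Q(i)>M(\omega,i)\}
\]
is Borel in $X\times Y$. For $x=(\omega,Q)\in G$, its section is
\[
F_x=\bigcup_{a\in\Q}\{c^Q>a\}\cap\{M(\omega)<a\}.
\]
This is an $F_\sigma$ subset of $I$, hence $\sigma$-compact. Apply (F3) to the analytic sets $A_1=(G\times Y)\cap F$ and $A_2=(G\times Y)\setminus F$. We obtain Borel sets $K_n$ with compact sections such that $F_x=\bigcup_n(K_n)_x$ for all $x\in G$. Therefore
\[
D=G\setminus\bigcup_n\operatorname{proj}_X K_n .
\]
The projections are Borel, so $D$ is analytic.

\emph{Case (B).} Put $R^\omega=R_{\tau(\omega),\omega_{\wedge\tau}}$. Let $(h_k)$ enumerate the rational-valued simple functions over a countable algebra that generates $\cF_T$. They are dense in $L^1(R)$ for every $R\in\fP$. The map
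\[
\Phi(\omega,i)=\Big(M(\omega,i),\ \big(E^{R^\omega}|\arctan\eta_i-h_k|\big)_{k\in\N}\Big)\in\Rb\times\R^{\N}
\]
is Borel and depends on $\omega$ only through $\omega_{\wedge\tau}$. Let $(O_n)$ be a countable base of $\Rb\times\R^\N$. By (F2) there are universally measurable maps $i_n:\Omega\to I$ such that $\Phi(\omega,i_n(\omega))\in O_n$ whenever $\Phi(\omega,I)$ meets $O_n$. Replace them by $\cF_\tau$-versions. Then $\{\Phi(\omega,i_n(\omega)):n\in\N\}$ is dense in $\Phi(\omega,I)$ for all $\omega$ in a set $\Omega_0\in\cF_\tau$ of probability one. We claim that
\[
D=G\cap\bigcap_n\{(\omega,Q):c^Q(i_n(\omega))\le M(\omega,i_n(\omega))\},
\]
which is analytic. Let $(\omega,Q)$ belong to the right side and let $i\in I$. Choose $j_l\in\{i_n(\omega):n\in\N\}$ with $\Phi(\omega,j_l)\to\Phi(\omega,i)$. Then
\[
\limsup_l E^{R^\omega}|\arctan\eta_{j_l}-\arctan\eta_i|\le 2\inf_k E^{R^\omega}|\arctan\eta_i-h_k|=0 .
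\]
Along a subsequence, $\eta_{j_l}\to\eta_i$ holds $R^\omega$-a.s., hence $Q$-a.s. Since the negative parts are uniformly integrable, Fatou's lemma gives
\[
c^Q(i)\le\liminf_l c^Q(j_l)\le\lim_l M(\omega,j_l)=M(\omega,i).
\]
Thus $(\omega,Q)\in D$. The other inclusion is clear.

\emph{Case (C).} Take $\Omega_0=\Omega$. On $\cP_*$ we have $c^Q(i)=-E^Q[-\eta_i]$, which is lower semi-analytic in $Q$ by (F1). Hence
\[
D=G\cap\bigcap_{i\in I}\bigcap_{a\in\Q}\big(\{M(\omega,i)\ge a\}\cup\{-E^Q[-\eta_i]<a\}\big)
\]
is analytic.

\emph{Case (D).} Take $\Omega_0=\Omega$. With $F$ as in case (A), $D=G\setminus\operatorname{proj}_XF$ is the intersection of an analytic and a coanalytic set.
\end{proof}

\begin{lemma}\label{lem:selection}
The function $U(\omega)=V(\tau(\omega),\omega,M(\omega))$ is universally measurable on $\Omega_0$. For each $\varepsilon>0$ there is an $\cF_\tau$-measurable kernel $(Q^\omega)$ such that, for $P$-a.e.\ $\omega$ with $U(\omega)>-\infty$,
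\[
(\omega,Q^\omega)\in D\quad\text{and}\quad E^{Q^\omega}[\xi]\ge U_\varepsilon(\omega):=(U(\omega)-\varepsilon)\wedge\varepsilon^{-1}.
\]
\end{lemma}
\begin{proof}
Enumerate $\Q$ as $(a_n)$ and put $D_n=\{(\omega,Q)\in D:E^Q[\xi]>a_n\}$. By Lemma \ref{lem:analytic} and (F1), fact (F2) applies to $D_n$. Its projection $\Omega_0\cap\{U>a_n\}$ is therefore universally measurable and carries a universally measurable selector $\varphi_n$. On $\Omega_0\cap\{U>-\infty\}$, let $\varphi=\varphi_n$ for the first $n$ such that $U_\varepsilon\le a_n<U$. Elsewhere let $\varphi=P_0$. Both $U$ and the sections of $D$ depend only on $\omega_{\wedge\tau}$, so an $\cF_\tau$-version of $\varphi$ has the required properties.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Measurability was shown in Lemma \ref{lem:selection}.

\emph{Step 1: the first inequality in \eqref{sandwich}.} By Assumption \ref{ass:model}(i) and Definition \ref{def:M}(ii), the law $P^\omega_\tau$ belongs to $\cP(\tau(\omega),\omega,M(\omega))$ for $P$-a.e.\ $\omega$. Hence $E^{P^\omega_\tau}[\xi]\le U(\omega)$ a.s. If $E^P[\xi]=-\infty$ there is nothing to prove. Otherwise $\xi^-$ is integrable, hence so is $U^-$, and \eqref{tower} gives $E^P[\xi]\le E^P[U]$.

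\emph{Step 2: the second inequality.} We may assume that $E^P[U]>-\infty$. Then $U^-$ is integrable, and so is $U_\varepsilon$. Take the kernel of Lemma \ref{lem:selection} and put $P'=P\otimes_\tau Q$. By Assumption \ref{ass:model}(ii), $P'\in\cP(t,\bar\omega)$, so \eqref{tower} applies to $\xi$ and to each $\eta_i$. For every $i\in I$,
\[
c^{P'}(i)=E^P\big[c^{Q^\cdot}(i)\big]\le E^P[M(\cdot,i)]\le m(i).
\]
Thus $P'$ is admissible, and $V(t,\bar\omega,m)\ge E^{P'}[\xi]\ge E^P[U_\varepsilon]$. Monotone convergence as $\varepsilon\downarrow0$ completes the proof of \eqref{sandwich}.

By Lemma \ref{lem:nonempty}, taking the supremum over $P$ in \eqref{sandwich} yields \eqref{dpp} and \eqref{dppmin}. If there is no admissible law, all terms equal $-\infty$.
\end{proof}

Case (A) can be checked on the paths of $\eta$.

\begin{lemma}\label{lem:paths}
Let $\eta$ be Borel, and let $i\mapsto\eta_i(\omega)$ be of Baire class one for every $\omega$. Let $Q\in\fP$, and suppose that $I$ is a countable union of compact sets on each of which $(\eta_i)$ is uniformly $Q$-integrable. Then $c^Q$ is of Baire class one.
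\end{lemma}
\begin{proof}
We may assume that $I$ is compact. Suppose first that $0\le\eta\le1$. For $a\in\Q\cap(0,1)$, the Borel set $\{(\omega,i):\eta_i(\omega)>a\}$ has $\sigma$-compact sections. By (F3), applied to this set and its complement, it is a union of Borel sets $K_{a,n}$, $n\in\N$, with compact sections. So $\eta=\sup_{a,n}a\ind_{K_{a,n}}$. Taking finite maxima, we write $\eta$ as an increasing limit of Borel functions $\eta^k$ that are upper semi-continuous in $i$. By Fatou's lemma, $i\mapsto E^Q[\eta^k_i]$ is upper semi-continuous. Hence
\[
\{c^Q>b\}=\bigcup_{k,l\ge1}\{i:E^Q[\eta^k_i]\ge b+1/l\}
\]
is $F_\sigma$ for every $b\in\R$. The same argument for $1-\eta$ shows that $\{c^Q<b\}$ is $F_\sigma$. By scaling, this settles the bounded case.

In general, let $c_n$ be the cost curve of $(-n)\vee\eta\wedge n$. Uniform integrability gives $r_n:=\sup_I|c_n-c^Q|\to0$. Then $\{c^Q>b\}=\bigcup_n\{c_n>b+r_n\}$ is $F_\sigma$, and likewise $\{c^Q<b\}$.
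\end{proof}

\subsection{Optimality of the First Baire Class}

Let $g:\R^d\to\R$ be bounded and Borel. Consider the costs $\eta_s=g(B_s)$, $s\in I$, where $I\subseteq[0,T]$ is compact. We say that \emph{$g$ has the DPP property} if the integrands in \eqref{dppmin} are $P$-measurable and \eqref{dppmin} holds, for every such $I$, every model satisfying Assumption \ref{ass:model}, all bounded Borel $\xi$ and $m$, and all $t$, $\bar\omega$ and $\tau$.

\begin{theorem}\label{thm:sharp}
Let $g:\R^d\to\R$ be bounded and Borel.
\begin{itemize}
\item[\rm(i)] $g$ has the DPP property if and only if $g$ is of Baire class one or {\rm(UM)} holds.
\item[\rm(ii)] Suppose that $g$ is not of Baire class one and that some $\Del$ set is not universally measurable. Then there are data as above, a deterministic $\tau$, a law $P^*\in\cP(0,\bar\omega,m)$ and $\kappa>0$ such that
\[
V(\tau,\omega,M^{P^*}_\tau(\omega))\ge V(0,\bar\omega,m)+\kappa\quad\text{for $P^*$-a.e.\ }\omega .
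\]
\end{itemize}
\end{theorem}

In the situation of (ii), the DPP cannot be rescued by using inner or outer integrals. The idea of the proof is to build a problem in which the controller observes a point $x$ and is rewarded for choosing a point $y$. The constraints test whether $(x,y)$ lies in a coanalytic set that has no measurable selection.

\begin{proof}
If $g$ is of Baire class one, so is $s\mapsto g(\omega_s)$, and case (A) holds by Lemma \ref{lem:paths}. Under (UM), case (D) holds. This proves sufficiency in (i). From now on, assume that $g$ is not of Baire class one and that (UM) fails. After rescaling, $0\le g\le1$ and $T=3$.

\emph{Step 1: a Cantor set on which $g$ is almost two-valued.} Suppose that $\{g>r\}$ is not $F_\sigma$ for some $r$; the case of $\{g<r\}$ is symmetric. Then for some $\gamma=1/n$, no $F_\sigma$ set contains $A_1=\{g\ge r+\gamma\}$ and misses $A_2=\{g\le r\}$. Put
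\[
\kappa=\gamma/3,\qquad\varepsilon=\kappa\gamma .
\]
Split $A_1$ and $A_2$ into finitely many Borel sets $A_{1j}$ and $A_{2k}$ on which $g$ oscillates by at most $\varepsilon$. If for all $j,k$ some $F_\sigma$ set $F_{jk}$ contained $A_{1j}$ and missed $A_{2k}$, then $\bigcup_j\bigcap_kF_{jk}$ would contain $A_1$ and miss $A_2$. So (F4) applies to some pair $(A_{1j},A_{2k})$. We obtain a Cantor set $C\subseteq\R^d$ and a partition $C=C_-\cup C_+$, one part of which is countable and dense in $C$, such that
\begin{equation}\label{levels}
a-\varepsilon\le g\le a\ \text{ on }C_-,\qquad b\le g\le b+\varepsilon\ \text{ on }C_+,\qquad b-a\ge\gamma .
\end{equation}
Here $a=\sup_{C_-}g\ge0$ and $b=\inf_{C_+}g\le1$. Fix points $p_\pm\in C_\pm$.

\emph{Step 2: a coanalytic set without measurable selections.} By Borel isomorphism, there is a $\Sig$ set $N\subseteq2^\N$ that is not measurable for some Borel probability measure. Condition this measure on the difference between a Borel envelope and a Borel kernel of $N$. This gives a probability measure $\mu$ for which both $N$ and $N^c$ have inner measure zero. Put $Z=2^\N\times2^\N$, and let $W\subseteq Z$ be a coanalytic set whose first projection is $N$. Then
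\begin{equation}\label{null}
\nu(W)=0\quad\text{for every Borel measure $\nu$ on $Z$ with first marginal at most $\mu$,}
\end{equation}
because each compact subset of $W$ projects onto a compact subset of $N$.

Under the hypothesis of (ii), take $N$ to be $\Del$. Choose coanalytic sets with projections $N$ and $N^c$, and let $W$ be their union instead. Then \eqref{null} still holds, and $W$ projects onto all of $2^\N$.

\emph{Step 3: coding $W$ by dates.} The set $W^c$ is analytic, and non-empty by \eqref{null}. So $W^c=\pi(\N^\N)$ for a continuous map $\pi$. For $z\in\N^\N$, let $K_z=\pi(\{z':z'\le z\})$, with the coordinatewise order. This is a compact subset of $W^c$. For every finite Borel measure $\nu$ on $Z$,
\begin{equation}\label{cap}
\sup_z\nu(K_z)=\nu(W^c).
\end{equation}
Indeed, by (F2) the restriction of $\nu$ to $W^c$ is the image under $\pi$ of a finite measure on $\N^\N$. That measure is tight, and every compact subset of $\N^\N$ is bounded by some $z$.

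The set $H=\{(w,z):w\in K_z\}$ is closed in $Z\times\N^\N$. To see this, let $z_n\to z$, $z'_n\le z_n$ and $\pi(z'_n)\to w$. The sequence $(z'_n)$ is bounded in each coordinate, so a subsequence converges to some $z'\le z$, and $\pi(z')=w$.

Let $I$ be the middle-thirds Cantor set in $[2,3]$. It has a subset $I_0$ with countable complement that is homeomorphic to $\N^\N$. We identify the two, so that $H=\overline H\cap(Z\times I_0)$, with the closure taken in $Z\times I$. In particular, $H$ is a $G_\delta$ subset of $Z\times I$. Define
\[
(L,S)=\begin{cases}(H,\ \emptyset)&\text{if $C_-$ is countable and dense,}\\ (\overline H,\ I\setminus I_0)&\text{if $C_+$ is countable and dense.}\end{cases}
\]
The sets $L$ and $S$ are $G_\delta$ in the first case and $F_\sigma$ in the second. In both cases, (F5) gives continuous maps $\phi:Z\times I\to C$ and $\psi:I\to C$ with $\phi^{-1}(C_+)=L$ and $\psi^{-1}(C_+)=S$. In both cases we also have
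\begin{equation}\label{incl}
H\subseteq L\subseteq H\cup(Z\times S),\qquad S\cap I_0=\emptyset .
\end{equation}
Extend $\psi$ and $\phi_w=\phi(w,\cdot)$ to $[2,3]$ by linear interpolation. The map $w\mapsto\phi_w$ is continuous into $C([2,3];\R^d)$.

\emph{Step 4: the control problem.} Let $\cP(t,\omega)$ consist of all laws concentrated on $\Omega^\omega_t$ under which, if $t<1$, the process $(B_s-B_t)_{s\in[t,1]}$ is a Brownian motion. This prescribes exactly the law of the path stopped at $t\vee1$, so the graph is Borel. Assumption \ref{ass:model}(i) follows from the strong Markov property. Pasting as in Assumption \ref{ass:model}(ii) does not change a law on $\cF_{t\vee1}$, so that condition holds too.

Choose a Borel map $\chi:\R^d\to2^\N$ such that $\chi(B_1)$ has law $\mu$ under $P_0$. Let $\xi(\omega)=1$ if
\[
\omega|_{[2,3]}=\phi_{(\chi(\omega_1),y)}\quad\text{for some }y\in2^\N,
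\]
and $\xi(\omega)=0$ otherwise. The set $\{(x,\phi_{(x,y)}):(x,y)\in Z\}$ is compact, so $\xi$ is Borel.

For $f\in C([2,3];\R^d)$, let $\omega*f$ be the continuous path that equals $\omega$ on $[0,1]$, is affine on $[1,2]$, and equals $f$ on $[2,3]$. Regard $p_\pm$ as constant functions, and define
\[
P^*=\int\big((1-\kappa)\delta_{\omega*\psi}+\kappa\,\delta_{\omega*p_+}\big)P_0(d\omega),\qquad
m(s)=(1-\kappa)g(\psi(s))+\kappa g(p_+),\quad s\in I.
\]
Then $P^*\in\cP(0,\bar\omega,m)$, and $M^{P^*}_1(\omega)=m$ for $P^*$-a.e.\ $\omega$. Since $(1-\kappa)(a-\varepsilon)+\kappa b\ge a-\varepsilon+\kappa\gamma=a$, the bounds \eqref{levels} give
\begin{equation}\label{mbounds}
m\ge b\ \text{ on }S,\qquad a\le m\le a+\kappa\ \text{ on }I\setminus S .
\end{equation}

\emph{Step 5: the value at time $1$.} Suppose that $w=(\chi(\omega_1),y)\in W$ for some $y$. Put
\[
Q=(1-\kappa)\delta_{\omega*\phi_w}+\kappa\,\delta_{\omega*p_-}\in\cP(1,\omega).
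\]
The point $w$ lies in no $K_z$. By \eqref{incl}, $\phi_w(s)\in C_-$ for $s\in I\setminus S$, and so $c^Q(s)\le a$ there. For $s\in S$,
\[
c^Q(s)\le(1-\kappa)(b+\varepsilon)+\kappa a\le b+\varepsilon-\kappa\gamma=b .
\]
Hence $c^Q\le m$ by \eqref{mbounds}. As $E^Q[\xi]\ge1-\kappa$, we conclude that
\begin{equation}\label{late}
V(1,\omega,m)\ge1-\kappa\quad\text{whenever $\chi(\omega_1)$ lies in the first projection of $W$.}
\end{equation}

\emph{Step 6: the value at time $0$.} Let $P\in\cP(0,\bar\omega,m)$. By (F2), there is a universally measurable map $Y$ on $\{\xi=1\}$ such that $B|_{[2,3]}=\phi_{(\chi(B_1),Y)}$. Define $\nu=P(\xi=1,\ (\chi(B_1),Y)\in\cdot\,)$. Its first marginal is at most $\mu$, so \eqref{null} and \eqref{cap} give
\[
E^P[\xi]=\nu(Z)=\sup_{s\in I_0}\nu(K_s).
\]
Fix $s\in I_0$. Since $H\subseteq L$, we have $B_s\in C_+$ on the event $\{\xi=1,\ (\chi(B_1),Y)\in K_s\}$. Using $g\ge0$, $s\notin S$ and \eqref{mbounds}, we obtain
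\[
b\,\nu(K_s)\le E^P[g(B_s)]\le m(s)\le a+\kappa\le b-2\kappa .
\]
As $0<b\le1$, it follows that
\begin{equation}\label{early}
V(0,\bar\omega,m)\le1-2\kappa .
\end{equation}

Under the hypothesis of (ii), \eqref{late} holds for every $\omega$, and (ii) follows with $\tau=1$. In general, \eqref{late} holds on $\{\chi(B_1)\in N\}$. This set has outer $P^*$-measure one: a Borel set disjoint from it is mapped by $\chi(B_1)$ onto an analytic subset of $N^c$, which is $\mu$-null. Thus either $V(1,\cdot,M^{P^*}_1)$ is not $P^*$-measurable, or its expectation is at least $1-\kappa$ and \eqref{dppmin} fails by \eqref{early}. In both cases $g$ lacks the DPP property.
\end{proof}

\section{Stochastic Control under Intermediate Expectation Constraints}\label{sec-cont}

We now take $I=[0,T]$. For $\ell\in\R$, let $m_{t,\ell}$ be the curve equal to $+\infty$ on $[0,t)$ and to $\ell$ on $[t,T]$. The value function of \cite{CYZ} is
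\[
v(t,\omega,\ell)=V(t,\omega,m_{t,\ell}).
\]

\subsection{Connection to the Scalar DPP}

We first show that \eqref{scalar} can fail under the hypotheses of \cite[Theorem 2.1]{CYZ}.

\begin{example}\label{ex:false}
Let $d=T=1$. For $\sigma\in\{1,8\}$, let $P^\sigma_{t,\omega}$ be the law under which $B=\omega$ on $[0,t]$ and $(B-B_t)/\sigma$ is a Brownian motion on $[t,1]$. Write $P^\sigma=P^\sigma_{0,\omega}$. Put $\sigma(\omega)=8$ if
\[
\limsup_{s\downarrow0}\frac{|\omega_s|}{\sqrt{2s\log\log(1/s)}}=8,
\]
and $\sigma(\omega)=1$ otherwise. The volatility is chosen once, at time zero:
\[
\cP(0,\omega)=\{P^1,P^8\},\qquad\cP(t,\omega)=\{P^{\sigma(\omega)}_{t,\omega}\}\quad\text{for }t>0 .
\]
The graph is Borel. Since $\cF_0$ is trivial, a stopping time is either identically zero or everywhere positive. Assumption \ref{ass:model} therefore follows from the strong Markov property and the law of the iterated logarithm. Both $P^1$ and $P^8$ satisfy the zero-one law and the martingale representation property.

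Take $\xi=B_1^2$, $\eta_s=(1-s)B_s$, $t=0$, $\ell=1$ and $\tau=1$. Both laws give $E[\eta_s]=0$ for all $s$, so $v(0,\bar\omega,1)=64$. Let $\theta=1/2$ on $\{B_{1/2}>0\}$ and $\theta=1$ otherwise. Then
\[
E^{P^8}[\eta_\theta]=\tfrac12E^{P^8}[B_{1/2}^+]=\frac{2}{\sqrt\pi}>1 .
\]
By optional sampling at this two-valued time, no $P^8$-supermartingale starting at or below $1$ dominates $\eta$. Under $P^1$, the martingale $N_s=1+(B_s^2-s)/2\ge|B_s|$ does dominate $\eta$. Finally, $v(1,\omega,N_1)=\xi(\omega)$ a.s.\ for every dominating $N$. The three terms of \eqref{scalar} are therefore $64$, $1$ and $+\infty$.
\end{example}

The gap is in the proof of \cite[Lemma 2.1]{CYZ}, where a bound on $E^P[\eta_s]$ at deterministic times is applied to the Snell envelope. A different class of scalar auxiliary processes would not close it, because the scalar value function carries too little information.

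\begin{example}
Let $B$ be an uncontrolled one-dimensional Brownian motion, $T=3$, $\xi=0$ and $h(s)=\sin(\pi(s-1))\ind_{\{s\ge1\}}$. Compare the costs
\[
\eta_s=h(s)\big(2\cdot\ind_{\{B_1\ge0\}}-1\big)\qquad\text{and}\qquad\tilde\eta_s=h(s).
\]
The two problems have the same data on $[0,1]$. They also have the same value function at time $1$, equal to $0$ for $\ell\ge1$ and to $-\infty$ otherwise. Yet $v(0,\bar\omega,0)=0$ and $\tilde v(0,\bar\omega,0)=-\infty$.
\end{example}

\begin{remark}
Suppose, as in \cite{CYZ}, that each $\eta_s$ is lower semi-analytic and that the paths are lower semi-continuous. If $\eta$ is bounded below, Fatou's lemma shows that $c^P$ is lower semi-continuous. Then $v$ is unchanged when $I$ is replaced by $(\Q\cap[0,T])\cup\{T\}$. Under Assumptions \ref{ass:model} and \ref{ass:exp}, case (C) of Theorem \ref{thm:main} thus gives a valid DPP for that problem, without joint measurability of $\eta$.
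\end{remark}

Theorem \ref{thm:main} also determines when the scalar formula is correct. Call a process $N$ \emph{adapted} if it is jointly Borel and $N_s(\omega)=N_s(\omega_{\wedge s})$. Since $N$ is evaluated at stopping times in \eqref{scalar}, we use strong supermartingales. Let $\cN_{t,\ell}(P)$ be the set of adapted $N$ such that, for all $\theta\le\theta'$ in $\cT^t$, the variable $N_\theta$ is integrable and
\[
N_t\le\ell,\qquad\eta_\theta\le N_\theta,\qquad E^P[N_{\theta'}\,|\,\cF_\theta]\le N_\theta\qquad P\text{-a.s.}
\]

\begin{proposition}\label{prop:scalar}
Let Assumptions \ref{ass:model}--\ref{ass:cases} hold with $I=[0,T]$, and let $\eta$ be adapted. If $\cN_{t,\ell}(P)\neq\emptyset$ for every $P\in\cP(t,\bar\omega,m_{t,\ell})$, then \eqref{scalar} holds for all $\tau\in\cT^t$, with $N$ running over $\cN_{t,\ell}(P)$. If $v(t,\bar\omega,\ell)<\infty$, this condition is also necessary.
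\end{proposition}
\begin{proof}
If $\cN_{t,\ell}(P)$ is empty for an admissible $P$, the last term of \eqref{scalar} is $+\infty$. This proves necessity. Now let $P$ be admissible and $N\in\cN_{t,\ell}(P)$. Define
\[
M(\omega,s)=\eta_s(\omega)\ \text{ for }s<\tau(\omega),\qquad M(\omega,s)=N_\tau(\omega)\ \text{ for }s\ge\tau(\omega).
\]
Every $Q\in\cP(\tau,\omega)$ has $c^Q(s)=\eta_s(\omega)$ for $s<\tau(\omega)$. Hence $V(\tau,\omega,M(\omega))=v(\tau,\omega,N_\tau(\omega))$, and in case (A) the curve $M(\omega)$ is of Baire class one. By \eqref{sandwich}, it remains to check (i) and (ii) of Definition \ref{def:M}.

For $s<t$, the variable $M(\cdot,s)$ is a.s.\ constant and $m_{t,\ell}(s)=+\infty$. For $s\ge t$, we have $M(\cdot,s)\le N_{s\wedge\tau}$ a.s., so $E^P[M(\cdot,s)]\le\ell$. This proves (i).

For (ii), consider the Borel set $F=\{(\omega,s):s\ge\tau(\omega),\ c^{P^\omega_\tau}(s)>N_\tau(\omega)\}$. By (F2) and passage to an $\cF_\tau$-version, there is an $\cF_\tau$-measurable $\theta$ with $\tau\le\theta\le T$ such that $(\omega,\theta(\omega))\in F$ for $P$-a.e.\ $\omega$ in the projection of $F$. Such a $\theta$ is a stopping time, and it is constant on $\Omega^\omega_{\tau(\omega)}$. Therefore, for $P$-a.e.\ $\omega$,
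\[
c^{P^\omega_\tau}(\theta(\omega))=E^{P^\omega_\tau}[\eta_\theta]\le E^{P^\omega_\tau}[N_\theta]\le N_\tau(\omega).
\]
So the projection of $F$ is $P$-null, which proves (ii).
\end{proof}

\subsection{Connection to Countably Many Constraints}

Let $d=T=1$, and let $\cP(t,\omega)$ consist of all laws concentrated on $\Omega^\omega_t$. The costs $\eta_s=\ind_{\{B_s\ge1\}}$ have upper semi-continuous paths, so they fall under case (A) by Lemma \ref{lem:paths}. The resulting constraint cannot be expressed by countably many Borel costs, however these are chosen.

\begin{proposition}\label{prop:uncountable}
There are no Borel functions $f_n:\Omega\to\Rb$ and numbers $y_n\in\R$ such that
\[
\{P\in\fP:P(B_s<1)=1\text{ for all }s\}=\{P\in\fP:E^P[f_n]\le y_n\text{ for all }n\in\N\}.
\]
\end{proposition}
\begin{proof}
Suppose that the two sets are equal. For $u\in(0,1)$, let $e^u_s=\min\{s/u,(1-s)/(1-u)\}$. This path reaches $1$ only at time $u$. If $u$ is drawn from an atomless law, then the law of $e^u$ belongs to the left side. Every uncountable Borel set carries an atomless law, so each set $\{u:f_n(e^u)>y_n\}$ is countable. For $u$ outside their union, $\delta_{e^u}$ belongs to the right side but not to the left side.
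\end{proof}

\section{Applications in Quantitative Finance}\label{sec-app}

Let $\cP(t,\omega)$ be the set of laws of a controlled gains process. Let $J$ be a $\sigma$-compact metrizable space and $G\subseteq J\times\Omega$ a Borel set, with sections $G_j\subseteq\Omega$. Given arbitrary functions $\underline p,\overline p:J\to[0,1]$, we impose
\begin{equation}\label{band}
\underline p(j)\le P(G_j)\le\overline p(j)\qquad\text{for all }j\in J.
\end{equation}
This is the problem of Sect.~\ref{sec-main} with $I=J\times\{+,-\}$, $\eta_{(j,\pm)}=\pm\ind_{G_j}$, $m(j,+)=\overline p(j)$ and $m(j,-)=-\underline p(j)$.

\begin{theorem}\label{thm:app}
Let Assumptions \ref{ass:model} and \ref{ass:exp} hold. Suppose that one of the following is true:
\begin{itemize}
\item[\rm(i)] for each $\omega$, the set $\{j:\omega\in G_j\}$ is both $F_\sigma$ and $G_\delta$;
\item[\rm(ii)] the model is dominated by a Borel kernel, as in case {\rm(B)}.
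\end{itemize}
Then \eqref{dpp} and \eqref{dppmin} hold for the problem with constraints \eqref{band}.
\end{theorem}
\begin{proof}
The costs are bounded and Borel. Under (i) their paths are of Baire class one, so case (A) holds by Lemma \ref{lem:paths}. Under (ii), case (B) holds.
\end{proof}

\noindent\textbf{Case 1}: State, Floor and Drawdown Constraints.
Let $J=[0,T]$. Define $G_s$ by $(s,\omega_s)\in O$ for an open or closed set $O$. For $d=1$ and initial wealth $x$, one may instead use $x+\omega_s\ge\beta_s$ or $x+\omega_s\ge\alpha_s\max_{u\le s}(x+\omega_u)$, with $\alpha$ and $\beta$ continuous. Condition (i) holds for these constraints, for their strict versions, and for all finite Boolean combinations. The choice $\underline p\equiv\overline p\equiv1$ imposes them almost surely at each date.

\medskip
\noindent\textbf{Case 2}: Constraints on All Marginals.
Let $d=1$, $J=[0,T]\times\R$ and $G_{(s,y)}=\{B_s\le y\}$. The set $G$ is closed, so (i) holds. Then \eqref{band} includes first-order stochastic dominance over a benchmark at every date. With $\underline p=\overline p$, it prescribes all one-dimensional marginals.

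\medskip
\noindent\textbf{Case 3}: Quantile Hedging with Borel Targets.
Let $G_s=\{B_s\in O\}$ for a Borel set $O\subseteq\R^d$. If only a bounded drift of a Brownian motion is controlled, Girsanov's theorem gives (ii), and every Borel target is allowed. For general models, apply Theorem \ref{thm:sharp} to $g=\ind_{O^c}$. Unless (UM) holds, this cost has the DPP property exactly when $O$ is both $F_\sigma$ and $G_\delta$.

\section{Conclusions}\label{sec-conc}

For expectation constraints at every time, the state in the DPP must in general carry more than a scalar level. With curve-valued levels, and under Assumptions \ref{ass:model} and \ref{ass:exp}, we proved the DPP for Borel costs with cost curves of Baire class one on a $\sigma$-compact index set. In models dominated by a Borel kernel, we proved it for all Borel costs that are bounded below. For bounded Borel costs $g(B_s)$ in general models, going beyond the first Baire class is equivalent to (UM). The model that shows this is degenerate and has constraints on a Cantor set of dates. We do not know whether the same obstruction occurs for the costs $g(B_s)$ under uniformly elliptic volatility control.

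\end{document}
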